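# The limits of dynamic scaling in mesh adaptive direct search on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamic scaling gives each variable its own adaptive poll size in the mesh adaptive direct search (MADS) algorithm. We determine how much it can gain on strictly convex quadratics in fixed dimension, for random Householder polls on a sufficiently fine mesh, with no search step. Cost is the expected number of iterations needed to divide the optimality gap by four from the worst starting point. Suppose that failures halve the poll sizes and that polls are complete or randomly ordered. Then, for every quadratic, the least possible cost is the inverse of an explicit eigenvalue, up to a logarithmic factor. The lower bound holds even for rules that know the objective, and it is nearly attained by favouring two variables at a time. From dimension four on, there are quadratics on which all static scalings cost at least order $\kappa$, where $\kappa$ measures the conditioning after optimal diagonal scaling, while a dynamic scaling costs $O(\sqrt\kappa\log\kappa)$. Whatever the poll order, no rule costs less than order $\sqrt\kappa$ on any quadratic, and no rule with geometric refinement and bounded coarsening costs less than order $\kappa$.

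## 1 Introduction

The speed of a direct search depends on the units in which the variables are expressed. In the MADS algorithm (Audet and Dennis 2006), these units are fixed at the outset. Audet, Le Digabel and Tribes (2016) allow them to evolve. In their framework each variable has a poll size, a failure reduces all of them, and a success may enlarge any of them by any amount. Their implementation halves the sizes after a failure and doubles some of them after a success, and it outperforms the isotropic method in their tests.

The framework admits many other rules, and one may ask how good the best of them is. A natural guess is that dynamic scaling can at most discover the best static scaling. The guess is especially plausible for a quadratic, whose Hessian never changes. We show that it is true for rules that coarsen by a bounded factor, and false in general.

Earlier rate results mostly concern a given method. Upper bounds on convex functions are known for direct search with sufficient decrease (Dodangeh and Vicente 2016) and for random line searches with a fixed or learned metric (Stich et al. 2016). See Dzahini et al. (2025) for a survey of direct search. For the isotropic (1+1) evolution strategy, Jägersküpper (2006) gives matching bounds on a family of quadratics with two eigenvalues. Morinaga et al. (2021) treat much more general quadratics, but their lower bound on the cost does not grow with the condition number. For gradient descent, Kunstner et al. (2023) compete with the best fixed diagonal preconditioner and observe that a varying one can do better. We know of no earlier lower bound covering all adaptive diagonal scalings of a random poll.

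All our results concern a strictly convex quadratic, random Householder polls, a fine mesh and no search step. They involve two numbers $\kappa$ and $\mu$, defined from the Hessian in Sect. 2.2, with $\sqrt\kappa/(2n)\le 1/\mu\le\kappa$. They count the iterations needed to divide the optimality gap by four.

1. Suppose that failures halve the sizes and that polls are complete or randomly ordered. On every quadratic, every rule needs $c/\mu$ iterations from a suitable starting point. An explicit rule uses at most $C\log(2\kappa)/\mu$ on average from any starting point (Theorems 3.4 and 4.2).
2. Under the same assumptions, and for $n\ge4$, there is a family of quadratics on which every static scaling needs $c\kappa$ iterations, while the explicit rule uses at most $C\sqrt\kappa\log(2\kappa)$ on average (Theorem 5.1).
3. With arbitrary updates and poll orders, $c\sqrt\kappa$ iterations are needed from a suitable starting point. With geometric refinement and bounded coarsening, $c\kappa$ are needed, which a static scaling matches (Theorems 5.2 and 5.3).

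Section 2 defines the algorithms and states three estimates, which are proved in the appendix. Section 3 contains the main lower bound, and Sect. 4 the rule that nearly attains it. Section 5 compares dynamic and static scalings, and Sect. 6 lists what remains open.

**Notation** A superscript $k$ or $N$ on a vector is an iteration number. The norm is Euclidean, $e_\ell$ is a coordinate vector, and $t^+=\max\{t,0\}$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the dimension $n\ge2$.

## 2 Scaling rules on convex quadratics

Consider the minimization of
$$f(x)=(x-x^*)^TA(x-x^*)$$
over $\mathbb R^n$, with $A$ symmetric positive definite. The class of algorithms below is invariant under changes of units, so we choose the units in which $A_{jj}=1$ for all $j$. This is the Jacobi scaling. In these units, let
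$$\lambda=\lambda_{\min}(A)\le 1,\qquad \kappa=1/\lambda .$$
The least condition number obtainable by diagonal scaling lies between $\kappa$ and $n\kappa$ (cf. van der Sluis 1969).

### 2.1 The class of algorithms

At iteration $k$, a *scaling rule* chooses a poll size vector $\Delta^k$ and a mesh size vector $\delta^k$, both with positive entries. The rule is measurable and may be randomized. It may depend on $A$, on $x^*$ and on the entire past.

An independent vector $v^k$ is then drawn uniformly on the unit sphere. Let $h_1,\dots,h_n$ be the columns of $I-2v^k(v^k)^T$. Let $\tilde h_\ell$ be obtained by rounding entry $j$ of $h_\ell$ to the nearest multiple of $\delta_j^k/\Delta_j^k$. The poll points are
$$x^k\pm\operatorname{diag}(\Delta^k)\tilde h_\ell,\qquad \ell=1,\dots,n .$$
This is the $2n$-direction poll of Audet et al. (2016, Sects. 3.4 and 4). If some poll points improve $f$, the iteration is successful and one of them becomes $x^{k+1}$. Otherwise $x^{k+1}=x^k$.

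We use the following assumptions.

- **(A1)** *Fine mesh.* For all $j$ and $k$, $\delta_j^k\le\eta\Delta_j^k$, where $\eta=\eta_0\kappa^{-4}$ and $\eta_0$ is a sufficiently small constant.
- **(A2)** *Halving.* After a failure, $\Delta^{k+1}=\Delta^k/2$.
- **(A3)** *Selection.* Given the past and $v^k$, the expected decrease of $f$ is at least $1/n$ times the largest decrease offered by the poll.

Assumption (A1) is in force throughout, and $\eta_0$ is chosen after all other constants. We write $\zeta=\eta^{1/4}=\eta_0^{1/4}\lambda$. Assumptions (A2) and (A3) are used only where stated. None of the three restricts $\Delta^{k+1}$ after a success.

By convexity, at most one of two opposite poll points improves $f$. Hence (A3) holds for complete polling, and for opportunistic polling in a uniformly random order.

In the implementation of Audet et al. (2016), $\Delta_j^k=2^{r_j^k}\Delta_j^0$ and $\delta_j^k/\Delta_j^k=2^{-|r_j^k|}/\sqrt n$. Thus (A1) describes the stage of a run at which all poll sizes have shrunk by a factor polynomial in $\kappa$, with iterations counted from any point of that stage. It holds from the start if $\sqrt n$ is replaced by $1/\eta$. A run that violates (A1) can be continued on a finer mesh from the first violation onward. Our lower bounds therefore apply to it until that time.

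Write $f_k=f(x^k)$, assume $f_0>0$, and let
$$\tau=\min\{k: f_k\le f_0/4\}.$$
A run *needs $T$ iterations* if $\mathbb P(\tau>T)\ge1/2$. This implies $\mathbb E\tau\ge T/2$.

### 2.2 The pair rate

Let $a_1,\dots,a_n$ be the columns of $A^{1/2}$. They are unit vectors with $a_i^Ta_j=A_{ij}$ and $\sum_ja_ja_j^T=A$. For $i\ne j$, let $P_{ij}$ be the orthogonal projector onto the span of $a_i$ and $a_j$, and let $\theta_{ij}=(1-A_{ij}^2)^{1/2}$ be the sine of their angle.

The Gram matrix of the pair has eigenvalues $1\pm|A_{ij}|\in[\theta_{ij}^2/2,\,2]$. It is a principal submatrix of $A$, so $\theta_{ij}^2\ge1-|A_{ij}|\ge\lambda$.

**Definition 2.1** The *pair rate* of $f$ is $\mu=\lambda_{\min}(Q)$, where
$$Q=A+\sum_{i<j}\theta_{ij}P_{ij}.$$

The matrix $Q$ resembles the expected projector that governs randomized block coordinate descent (Gower and Richtárik 2015). The point of what follows is that blocks of size one and two, with these weights, account for all poll size vectors.

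**Proposition 2.2** With $\theta=\min_{i<j}\theta_{ij}$,
$$\lambda\le\mu\le 2n\lambda/\theta\le2n\sqrt\lambda .$$

*Proof* The first inequality follows from $Q\succeq A$, and the last from $\theta\ge\sqrt\lambda$. Let $q$ be a unit eigenvector of $A$ for $\lambda$, so that $\sum_j(q^Ta_j)^2=\lambda$. The bound on the Gram matrix gives
$$\|P_{ij}q\|^2\le 2\big((q^Ta_i)^2+(q^Ta_j)^2\big)/\theta_{ij}^2 .$$
Hence $q^TQq\le\lambda+2(n-1)\lambda/\theta\le 2n\lambda/\theta$. ∎

### 2.3 The gain of a poll

Set $y=A^{1/2}(x-x^*)$, so that $f(x)=\|y\|^2$. For a poll size vector $\Delta$, define
$$B=A^{1/2}\operatorname{diag}(\Delta),\quad u_\ell=Bh_\ell,\quad \tilde u_\ell=B\tilde h_\ell,\quad \sigma=\|\Delta\|_\infty,\quad \nu=\|B^Ty\|.$$
Note that $\sigma\le\|B\|\le\sqrt n\,\sigma$. The better of the two steps $\pm u$ from $y$ decreases $f$ by the *gain*
$$g_y(u)=2|y^Tu|-\|u\|^2\le\|y\|^2 .$$

The first lemma says that near ties are rare and that rounding has little effect.

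**Lemma 2.3** The following hold for all $y\in\mathbb R^n$ and all $\Delta$.

(i) For $t\ge0$, the probability that $|g_y(\tilde u_\ell)|\le t(\nu+\sigma^2)$ for some $\ell$ is at most $C(t+\eta)^{1/4}$.

(ii) Outside an event of probability at most $C\zeta$, all the ratios $g_y(\tilde u_\ell)/g_y(u_\ell)$ lie in $[1/2,2]$.

(iii) The probability of success is at most $C(\nu/\sigma^2+\eta)^{1/4}$.

(iv) There is a constant $C_1\ge1$ such that success is certain when $\nu>C_1\sigma^2$.

Let $\Phi(y,\Delta)=\mathbb E\max_\ell g_y(u_\ell)^+$, and define $\tilde\Phi$ in the same way from $\tilde u_\ell$. By (ii),
$$\tilde\Phi\le2\Phi+C\zeta\|y\|^2,\qquad \Phi\le2\tilde\Phi+C\zeta\|y\|^2. \tag{1}$$

For $n\ge3$, a Householder column is not uniform on the sphere. The second lemma compares it with uniform vectors in boxes.

**Lemma 2.4** The density of $h_\ell$ with respect to the uniform law on the sphere is at least $c$. Moreover, let $F\ge0$ be a Borel function on $\mathbb R^n$ with $F(h)\le2F(th)$ for all $t\in[1/2,1]$. Then
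$$\mathbb EF(h_\ell)\le C\sup_{0<\rho\le1}\mathbb EF(Z_\rho),$$
where $Z_\rho$ is uniform on $\{z:|z_\ell|\le1,\ |z_j|\le\rho\text{ for }j\neq\ell\}$.

The vector $BZ_\rho$ has the form
$$U=\sum_m s_m\xi_ma_m,\qquad s_\ell=\Delta_\ell,\quad s_m=\rho\Delta_m\ \ (m\ne\ell), \tag{2}$$
where the $\xi_m$ are independent and uniform on $[-1,1]$.

**Lemma 2.5** Let $q\in\mathbb R^n$, let $p$ be any index, and set $q'=q-(q^Ta_p)a_p$. For any $i\ne j$,
$$\mathbb E\,g_q(U)^+\le2(q^Ta_p)^2+\frac{2\pi\Lambda^2}{s_is_j\theta_{ij}},\qquad\text{where }\ \Lambda=\sum_ms_m|a_m^Tq'| .$$

## 3 A lower bound for every update on success

### 3.1 A single iteration

**Proposition 3.1** For all $q$ and $\Delta$, $\Phi(q,\Delta)\le C\,q^TQq$.

*Proof* We have $g_q(tu)\ge t\,g_q(u)$ for $0\le t\le1$, so Lemma 2.4 applies to $F(h)=g_q(Bh)^+$. After bounding the maximum over $\ell$ by a sum, it suffices to bound $\mathbb Eg_q(U)^+$ for $U$ as in (2).

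In Lemma 2.5, let $p=i$ maximize $s_i$, and let $j\ne i$ maximize $s_j\sqrt{\theta_{ij}}$. Then $a_i^Tq'=0$. For $m\ne i$, the vector $a_m-A_{im}a_i$ lies in the range of $P_{im}$ and has norm $\theta_{im}$. Therefore
$$|a_m^Tq'|=|q^T(a_m-A_{im}a_i)|\le\theta_{im}\|P_{im}q\|\le\sqrt{\theta_{im}\,q^TQq}.$$
It follows that $\Lambda^2\le n^2s_j^2\theta_{ij}\,q^TQq$. Since $s_j\le s_i$ and $(q^Ta_i)^2\le q^TQq$, we obtain $\mathbb Eg_q(U)^+\le(2+2\pi n^2)\,q^TQq$. ∎

### 3.2 The lengths of the accepted steps

A bound on one iteration does not bound a run. A rule that knows $f$ could aim at steps that are long but barely improving, as in over-relaxation, and so travel cheaply to a more favourable point. Halving prevents this. If such an attempt usually fails, the next poll offers steps half as long, and these decrease $f$ substantially.

**Lemma 3.2** Under (A1)–(A3), the steps $w^k=y^{k+1}-y^k$ satisfy
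$$\sum_{k<N}\mathbb E\|w^k\|^2\le C(1+N\zeta)f_0\qquad\text{for all }N.$$

*Proof* Let $\mathbb E_k$ denote expectation given everything that precedes the draw of $v^k$, and write $y=y^k$ and $\Delta=\Delta^k$. It suffices to prove
$$\mathbb E_k\|w^k\|^2\le C\,\mathbb E_k[f_k-f_{k+2}]+C\zeta f_k \tag{3}$$
and to sum over $k$.

Suppose first that the success probability exceeds $1/2$. Choose a constant $t>0$ for which the bound in Lemma 2.3(i) is at most $1/4$. With probability at least $1/4$, the iteration then decreases $f$ by more than $t\sigma^2$. Since $\|w^k\|\le C\sigma$, inequality (3) follows.

Suppose now that the success probability is at most $1/2$, and let
$$R=\mathbb E_k\max_\ell\ \|u_\ell\|^2\,\mathbf 1\{g_y(u_\ell)>0\}.$$
Apply Lemma 2.3(ii) at $y$ and at $0$, noting that $g_0(u)=-\|u\|^2$. As $\|w^k\|\le2\|y\|$ always, this gives
$$\mathbb E_k\|w^k\|^2\le2R+C\zeta f_k .$$
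The identity
$$g_y(u/2)=\tfrac12g_y(u)+\tfrac14\|u\|^2$$
shows that $R\le4\Phi(y,\Delta/2)$.

With probability at least $1/2$, iteration $k$ fails, and by (A2) iteration $k+1$ starts from $(y,\Delta/2)$. By (A3) and (1), its expected decrease is then at least $\Phi(y,\Delta/2)/(2n)-C\zeta f_k$. This proves (3). ∎

### 3.3 The whole run

**Proposition 3.3** Assume (A1)–(A3), and suppose that all $\Delta^k$ lie in a fixed set $\mathcal D$ closed under multiplication by positive scalars. Let $q$ be a unit vector with $|q^Ty^0|\ge\|y^0\|/\sqrt2$. Let $\phi\ge\lambda$ satisfy $\Phi(q,\Delta)\le\phi$ for all $\Delta\in\mathcal D$. Then
$$\mathbb P(\tau\le N)\le C\sqrt{N\phi}\qquad\text{for all }N .$$

*Proof* We may assume $N\ge1$ and $N\phi\le1$, so that $N\zeta\le1$. For $t>0$,
$$2t|q^Tw^k|=\|w^k\|^2+g_{tq}(w^k)\le\|w^k\|^2+\max_\ell g_{tq}(\tilde u_\ell)^+ .$$
By homogeneity, $\Phi(tq,\Delta)=t^2\Phi(q,\Delta/t)\le t^2\phi$ on $\mathcal D$. By (1) and $\zeta\le\phi$, the last term above has expectation at most $Ct^2\phi$. Summing over $k$ and applying Lemma 3.2 yields
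$$2t\,\mathbb E|q^T(y^N-y^0)|\le Cf_0+CNt^2\phi .$$
The choice $t=\sqrt{f_0/(N\phi)}$ gives $\mathbb E|q^T(y^N-y^0)|\le C\sqrt{N\phi f_0}$.

If $\tau\le N$, then $|q^T(y^N-y^0)|\ge(1/\sqrt2-1/2)\sqrt{f_0}$. Markov's inequality completes the proof. ∎

**Theorem 3.4** For every $A$, there is a nonempty open cone of starting points, with vertex $x^*$, from which every run satisfying (A1)–(A3) has
$$\mathbb P(\tau\le N)\le C\sqrt{N\mu}\qquad\text{for all }N.$$
In particular, such a run needs $c/\mu$ iterations.

*Proof* Let $q$ be a unit eigenvector of $Q$ for $\mu$, and take the cone $|q^Ty^0|>\|y^0\|/\sqrt2$. By Propositions 2.2 and 3.1, we may apply Proposition 3.3 with $\phi=C\mu$ and with $\mathcal D$ the set of all positive vectors. ∎

By Proposition 2.2, $c\theta\kappa$ iterations are needed. Thus no such rule improves on the order $\kappa$ unless two of the vectors $a_j$ are nearly collinear. For example, take $n\ge3$ and $A_{ij}=-(1-\lambda)/(n-1)$ for all $i\ne j$. Then $\theta\ge\sqrt3/2$, and $c\kappa$ iterations are needed.

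## 4 The pair rule, a nearly optimal instance

The form of $Q$ suggests favouring two variables at a time. Working on small subsets of variables is the idea of the space decomposition of Audet et al. (2008), and trying a whole geometric range of radii is the idea of Golovin et al. (2020). The following rule obtains both effects through the poll sizes alone.

### 4.1 Updating the poll size vector

Let $C_0$ be a sufficiently large constant, and let $K$ be a power of two with $C_0\kappa\le K\le(C_0\kappa)^2$. A *sweep* starts at iteration $0$ or just after a success, and ends with the next success.

> **Pair rule.** At the start of a sweep, let $\bar\sigma$ be the largest poll size of the preceding iteration, with $\bar\sigma=\sqrt{f_0}$ for the first sweep. Draw a pair $\{i,j\}$ uniformly at random. Set $\Delta_i=\Delta_j=K^3\bar\sigma$, and set all other poll sizes to $K^2\bar\sigma$. Halve $\Delta$ after each failure.

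The rule uses the Jacobi units, a rough estimate of $\kappa$ and the initial gap, but no other information about $f$. A success multiplies each size by a positive power of two, and the aspect ratio never exceeds $K$. These updates are therefore allowed by Algorithm 1 and condition (7) of Audet et al. (2016).

Two bounds on $\sigma$ will be needed. First, $\nu\ge\sigma\sqrt\lambda\,\|y\|/K$. By Lemma 2.3(iv), a failure therefore requires $\sigma\ge\sqrt\lambda\,\|y\|/(C_1K)\ge2\|y\|/K^2$. By induction,
$$\sigma\ge\|y\|/K^2\ \text{ at every iteration},\qquad \sigma\ge K\|y\|\ \text{ at the start of a sweep}. \tag{4}$$

Second, a success along $\tilde u_\ell$ requires $2\|y\|>\|\tilde u_\ell\|\ge\sigma\sqrt\lambda/(2K)$, and hence $\sigma\le K^2\|y\|$. So at most $4\log_2K+1$ iterations of a sweep have a positive probability of success.

### 4.2 The progress of a sweep

**Lemma 4.1** Under (A1) and (A3), a sweep starting at $y\ne0$ decreases $f$ by at least $c\,y^TQy$ in expectation.

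*Proof* Fix the pair $\{i,j\}$. The ratio $\omega=\nu/\sigma^2$ doubles at each failure. By (4), its initial value is at most $\sqrt n/K$. Let $\omega_0\le1/2$ be a small constant, and take $C_0\ge\sqrt n/\omega_0$. In the sequence of halved sizes, let $\sigma_*$ be the first at which $\omega\ge\omega_0$. At that size $\omega\le1$, so
$$\sigma_*\ge\nu/\sigma_*\ge\max\{|y^Ta_i|,|y^Ta_j|\}. \tag{5}$$

By Lemma 2.3(iii), the probability of a success before the size $\sigma_*$ is at most $C\omega_0^{1/4}+C\zeta\log K$. This is at most $1/4$ when $\omega_0$ and then $\eta_0$ are small enough.

By Lemma 2.3(iv), the sweep ends within a bounded number of iterations after reaching $\sigma_*$. Apply Lemma 2.3(i) with a small constant $t$. With probability at least $3/4$, none of these iterations has a gain in $(0,t\sigma^2]$. Hence
$$\text{the expected decrease is at least }c\sigma_*^2. \tag{6}$$

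Now $y^TQy$ is a sum of at most $n^2$ terms of the forms $(y^Ta_i)^2$ and $\theta_{ij}\|P_{ij}y\|^2$. Consider the largest one. With probability at least $1/n^2$, the random pair contains its index or indices, and we condition on such a pair. If the term is $(y^Ta_i)^2$, then (5) and (6) finish the proof.

Otherwise the term is $\theta_{ij}r^2$, where $r=\|P_{ij}y\|$. Since $y^TQy\ge\lambda\|y\|^2$, we have $\|y\|\le n\sqrt\kappa\,r$. Write $P_{ij}y=\alpha(z_1a_i+z_2a_j)$ with $\alpha>0$ and $z$ a unit vector of $\mathbb R^2$. The bounds on the Gram matrix give
$$r/\sqrt2\le\alpha\le\sqrt2\,r/\theta_{ij}\le\sqrt{2\kappa}\,r .$$
By (4), the sequence of halved sizes contains some $\sigma\in(\alpha/2,\alpha]$. If $\sigma<\sigma_*$, then $\sigma_*^2\ge r^2/8$ and (6) finishes the proof. If not, the sweep reaches the size $\sigma$ with probability at least $3/4$, and we examine that iteration.

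Write the entries $i$ and $j$ of $h_1$ as $\varrho z'$, with $\varrho\in[0,1]$ and $z'$ a unit vector of $\mathbb R^2$. For a uniform vector on the sphere, $z'$ would be uniform and independent of $\varrho$. The density bound of Lemma 2.4 therefore gives
$$\mathbb P\big(\varrho\ge1/2,\ \|z'-z\|\le\theta_{ij}/32\big)\ge c\,\theta_{ij}.$$
On this event, let $\bar u=\sigma\varrho(z_1'a_i+z_2'a_j)$. It lies within $r/16$ of $\gamma P_{ij}y$, where $\gamma=\sigma\varrho/\alpha\in[1/4,1]$. Thus $\|P_{ij}y-\bar u\|\le13r/16$, and
$$\|y\|^2-\|y-\bar u\|^2=r^2-\|P_{ij}y-\bar u\|^2\ge r^2/3 .$$

The other variables and the rounding contribute $e=\tilde u_1-\bar u$. Since $\eta\le1/K$,
$$\|e\|\le2n\sigma/K\le 3nr/(C_0\sqrt\kappa).$$
This changes the decrease by at most $2\|y\|\|e\|+\|e\|^2$, which is at most $r^2/6$ for large $C_0$. Hence $g_y(\tilde u_1)\ge r^2/6$ with probability at least $c\theta_{ij}$. By (A3), the expected decrease is at least $c\theta_{ij}r^2$. ∎

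**Theorem 4.2** Assume (A1) and (A3). For every $A$, every $x^0$ and every $\epsilon\in(0,1/4]$, the pair rule reaches $f_k\le\epsilon f_0$ in an expected number of iterations at most
$$C\,\frac{\log(2\kappa)}{\mu}\,\log\frac1\epsilon .$$

*Proof* Let $J$ be the number of sweeps required. By Lemma 4.1 and Markov's inequality, $\mathbb P(J>m)\le e^{-c\mu m}/\epsilon$. As $\mu\le2n$, it follows that $\mathbb EJ\le C\mu^{-1}\log(1/\epsilon)$.

Starting from $\sqrt{f_0}$, the largest size is multiplied $J$ times by $K^3$ and is halved at each failure. By (4), it remains at least $\sqrt{\epsilon f_0}/K^2$. The number of failures is therefore at most $(3J+2)\log_2K+\frac12\log_2(1/\epsilon)$. ∎

With $\epsilon=1/4$, this matches Theorem 3.4 up to a factor $C\log(2\kappa)$ on every quadratic.

## 5 Dynamic versus static scaling

### 5.1 An example with two valleys

Call a rule *static* if all its poll size vectors are multiples of one fixed vector. This vector may depend on $f$ and $x^0$, and the multiple may be chosen freely after each success.

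**Theorem 5.1** Let $n\ge4$ and $0<\lambda<1$, and consider
$$f(x)=\sum_{j=1}^nx_j^2-2(1-\lambda)(x_1x_2+x_3x_4),\qquad x^0=(1,1,1,1,0,\dots,0),$$
for which $\kappa=1/\lambda$. Under (A1)–(A3), every static rule has $\mathbb P(\tau\le N)\le C\sqrt{N/\kappa}$, and so needs $c\kappa$ iterations. Under the same assumptions, the pair rule has $\mathbb E\tau\le C\sqrt\kappa\log(2\kappa)$.

*Proof* The ranges of $P_{12}$ and $P_{34}$ and the vectors $a_j$, $j>4$, are mutually orthogonal. Hence
$$Q\succeq\sqrt\lambda\,(P_{12}+P_{34})+\sum_{j>4}a_ja_j^T\succeq\sqrt\lambda\,I,$$
and Theorem 4.2 gives the claim about the pair rule.

For a static rule, we may assume by symmetry that $\Delta_3$ is the largest of the first four sizes. Let $q=(a_1+a_2)/\sqrt{2\lambda}$. This is a unit vector, with
$$q^Ta_1=q^Ta_2=\sqrt{\lambda/2},\qquad q^Ta_m=0\ \ (m>2),\qquad q^Ty^0=\|y^0\|/\sqrt2 .$$

Fix $\ell$ and $\rho$ in (2), and take $p=\ell$ in Lemma 2.5. Then $a_m^Tq'=0$ unless $m\in\{1,2\}\setminus\{\ell\}$, in which case $|a_m^Tq'|\le\sqrt{2\lambda}$. Let $j$ be the index in that set with the largest $s_j$, and let $i=3$. We have $\theta_{3j}=1$, $s_j=\rho\Delta_j\le s_3$ and $\Lambda^2\le8\lambda s_j^2$. Therefore
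$$\mathbb Eg_q(U)^+\le(1+16\pi)\lambda .$$
By Lemma 2.4, $\Phi(q,\Delta)\le C\lambda$ for all positive multiples $\Delta$ of the fixed vector. Proposition 3.3 concludes the proof. ∎

The mechanism is simple. A long step stays in one valley with probability of order $\kappa^{-1/2}$. A static scaling that moves far along both valleys must meet two such conditions at once. A dynamic scaling can deal with them in turn.

The example also shows why a mesh condition is needed. With $n=4$, $\Delta^0=(2,2,2,2)$ and $\delta^0=(1,1,1,1)$, the minimizer belongs to the first poll set with a positive probability independent of $\kappa$.

### 5.2 Arbitrary updates and poll orders

We now drop (A2) and (A3), so that any improving poll point may be accepted. Call $x^0$ a *valley point* if $x^0-x^*$ is an eigenvector of $A$ for $\lambda$. Then $\|x^0-x^*\|=\sqrt{\kappa f_0}$, whereas $\|x-x^*\|\le\sqrt{\kappa f(x)}$ for all $x$. Consequently,
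$$\tau\le N\quad\Longrightarrow\quad\|x^N-x^0\|\ge\tfrac12\sqrt{\kappa f_0}. \tag{7}$$

**Theorem 5.2** For every $A$, every run from a valley point that satisfies (A1) needs $c\sqrt\kappa$ iterations.

*Proof* By (7) and Markov's inequality, it suffices to show that $\mathbb E_k\|x^{k+1}-x^k\|\le C\|y\|$, where $y=y^k$. Let
$$F(h)=\|\operatorname{diag}(\Delta)h\|\ \mathbf 1\{\|Bh\|\le3\|y\|\}.$$
If $s_i$ is the largest size in (2), then $\|\operatorname{diag}(\Delta)Z_\rho\|\le\sqrt n\,s_i$. Conditioning on the $\xi_m$ with $m\neq i$ shows that $\mathbb P(\|U\|\le3\|y\|)\le3\|y\|/s_i$. Lemma 2.4 therefore gives $\mathbb EF(h_\ell)\le C\|y\|$.

Apply Lemma 2.3(i) and (ii) at the point $0$. Outside an event of probability $C\zeta$, we have $\eta\sigma^2<\|\tilde u_\ell\|^2$ and $\|u_\ell\|^2\le2\|\tilde u_\ell\|^2$ for all $\ell$. An accepted direction has $\|\tilde u_\ell\|\le2\|y\|$. So in this case $\|u_\ell\|\le3\|y\|$, and rounding changes the step in $x$ by at most $\sqrt n\,\eta\sigma\le2\|y\|$. The step then has length at most $\sum_\ell F(h_\ell)+2\|y\|$.

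On the exceptional event, the step has length at most $2\sqrt\kappa\,\|y\|$. Since $\zeta\sqrt\kappa\le1$, the claim follows. ∎

### 5.3 Bounded coarsening

The pair rule enlarges the frame by a factor that grows with $\kappa$. Some such growth is necessary. Consider the following assumption, with fixed $\beta,G>1$.

- **(A4)** A failure divides every poll size by at least $\beta$, and a success multiplies every poll size by at most $G$.

The update of Audet et al. (2016, Sect. 3.2) satisfies (A4) with $\beta=2$ and $G=4$, since its safeguard may add a second doubling. In the next theorem the constants, including $\eta_0$, may also depend on $\beta$ and $G$.

**Theorem 5.3** For every $A$, every run from a valley point that satisfies (A1) and (A4) needs $c\kappa$ iterations. On the other hand, let all sizes start at $\sqrt{f_0}$, double at each success and halve at each failure. Under (A1), this static rule has $\mathbb E\tau\le C\kappa$ from every starting point and for every poll order.

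*Proof* We use a potential that is standard in stochastic direct search (e.g., Audet et al. 2021). Write $\sigma_k=\|\Delta^k\|_\infty$ and $\vartheta=1-\beta^{-2}$. Choose $t>0$ so that the event of Lemma 2.3(i) has probability at most $\vartheta/(4G^2)$. Put $b=t/G^2$ and $V_k=f_k+b\sigma_k^2$.

Outside that event, a failure decreases $V_k$ by at least $b\vartheta\sigma_k^2$, and a success decreases it by at least $t\sigma_k^2-b(G^2-1)\sigma_k^2=b\sigma_k^2$. On that event, $V_k$ increases by at most $bG^2\sigma_k^2$. The expected decrease is thus at least $b\vartheta\sigma_k^2/2$. From any stopping time $k_0$, it follows that
$$\mathbb E_{k_0}\sum_{k\ge k_0}\sigma_k^2\le C(f_0+\sigma_{k_0}^2). \tag{8}$$

For the lower bound, let $N\le\kappa$, and let $k_0$ be the first iteration with $\sigma_k\le R\sqrt{f_0}$, where $R$ is a large constant. Until the first success, $\sigma_k$ decreases geometrically, and $\nu/\sigma_k^2\le\sqrt{nf_0}/\sigma_k$. By Lemma 2.3(iii), the probability of a success before $\min\{k_0,N\}$ is at most $CR^{-1/4}+CN\zeta\le1/4$.

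If there is no such success, then $\|x^N-x^0\|\le2\sum_{k_0\le k<N}\sigma_k$. By (8) and the Cauchy–Schwarz inequality, this sum has expectation at most $C\sqrt{Nf_0}$. With (7), we obtain $\mathbb P(\tau\le N)\le1/4+C\sqrt{N/\kappa}$.

For the static rule, $\nu\ge\sigma_k\sqrt{\lambda f_k}$. By Lemma 2.3(iv), a failure requires $\sigma_k\ge\sqrt{\lambda f_k}/C_1$. Hence $\sigma_k^2\ge c\lambda f_0$ for all $k<\tau$, and (8) with $k_0=0$ gives $\mathbb E\tau\le C\kappa$. ∎

## 6 Discussion

In the setting of this paper, a rule with bounded coarsening can repair a poor choice of units, but its worst-case cost is never better than that of the Jacobi scaling by more than a constant factor. Unbounded coarsening, which the framework of Audet et al. (2016) permits, can reduce that cost to its square root, up to a logarithm, and no further.

Those authors propose studying how anisotropic mesh sizes relate to decomposition by variables. Under (A1)–(A3), Theorems 3.4 and 4.2 give one precise relation: decomposition into pairs is optimal among all scaling rules, up to a logarithm, on every quadratic.

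The results have limits. The dependence of the constants on $n$ is not tracked, and the pair rule has not been tested numerically. The lower bounds concern a fixed reduction of the gap, and we do not claim that they multiply by $\log(1/\epsilon)$. They do not cover a search step, since a quadratic model would solve these problems outright. It remains open whether the logarithmic gap can be closed, and whether Theorem 3.4 holds without (A2) and (A3).

## Appendix: Proofs of the estimates on a single poll

We use the following case of Carbery and Wright (2001, Theorem 8). If $X$ is uniform on a convex body and $p$ is a nonzero polynomial of degree at most four, then $\mathbb P(|p(X)|\le t\,\mathbb E|p(X)|)\le Ct^{1/4}$ for all $t>0$.

Suppose that $p$ is homogeneous of degree four. Take $X$ uniform on the unit ball and $v=X/\|X\|$. Then $|p(X)|\le|p(v)|$. By equivalence of norms on the space of such polynomials, $\mathbb E|p(X)|\ge c\max_{\|z\|=1}|p(z)|$. Hence
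$$\mathbb P\Big(|p(v)|\le t\max_{\|z\|=1}|p(z)|\Big)\le Ct^{1/4}. \tag{9}$$

*Proof of Lemma 2.3* Put $S=\nu+\sigma^2$ and $h(v)=\|v\|^2e_\ell-2v_\ell v$. The polynomials
$$p_\pm(v)=\pm2\|v\|^2\,y^TBh(v)-\|Bh(v)\|^2$$
are homogeneous of degree four, and $g_y(u_\ell)$ equals $p_+(v)$ or $p_-(v)$.

Every unit vector is a reflection of $e_\ell$, so $h$ maps the unit sphere onto itself. The maximum of each of $|p_+|$ and $|p_-|$ on the sphere is therefore at least $\max\{2\nu,\sigma^2\}\ge S/2$. By (9),
$$\mathbb P(|g_y(u_\ell)|\le tS)\le Ct^{1/4}.$$
Moreover, $\|\tilde h_\ell-h_\ell\|\le\sqrt n\,\eta$ implies
$$|g_y(\tilde u_\ell)-g_y(u_\ell)|\le C\eta S. \tag{10}$$
These two estimates and a union bound over $\ell$ give (i) and (ii).

A success along $\tilde u_\ell$ requires $0<g_y(\tilde u_\ell)\le4\nu\le4(\nu/\sigma^2)S$, so (iii) follows from (i).

Finally, the $h_\ell$ are orthonormal, so some $\ell$ has $g_y(u_\ell)\ge2\nu/\sqrt n-n\sigma^2$. Together with (10), this gives (iv). ∎

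*Proof of Lemma 2.4* Replacing $v$ by $-v$ if necessary, write $v=e_\ell\sin\varphi+v'\cos\varphi$. Here $v'$ is uniform on the unit sphere of $e_\ell^\perp$, and the independent angle $\varphi\in[0,\pi/2]$ has density proportional to $\cos^{n-2}\varphi$. Then
$$h_\ell=e_\ell\cos2\varphi-v'\sin2\varphi,\qquad\|h_\ell-e_\ell\|=2\sin\varphi .$$
If $h_\ell$ were uniform, $\varphi$ would have density proportional to $\sin^{n-2}2\varphi$. The density of $h_\ell$ at $h$ is therefore a constant times $\|h-e_\ell\|^{2-n}$, which is bounded below.

Let $Z=th_\ell$, with $t$ independent and uniform on $[1/2,1]$. Then $\mathbb EF(h_\ell)\le2\,\mathbb EF(Z)$. The Lebesgue density of $Z$ vanishes outside the unit ball, and at a point $z$ it is at most $C(\max_{j\ne\ell}|z_j|)^{2-n}$.

Where this maximum lies in $(\rho/2,\rho]$, the density is at most $C\rho^{2-n}$. This is at most $C\rho$ times the density $2^{-n}\rho^{1-n}$ of $Z_\rho$. Therefore
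$$\mathbb EF(Z)\le C\sum_{\rho\in\{1,1/2,1/4,\dots\}}\rho\,\mathbb EF(Z_\rho),$$
and the weights $\rho$ sum to two. ∎

*Proof of Lemma 2.5* We have $|q^TU|\le|q^Ta_p|\,\|U\|+\Lambda$ and $2|q^Ta_p|\,\|U\|-\frac12\|U\|^2\le2(q^Ta_p)^2$. Hence
$$g_q(U)^+\le2(q^Ta_p)^2+2\Lambda\,\mathbf 1\{\|U\|^2<4\Lambda\}.$$
Given the $\xi_m$ with $m\ne i,j$, the vector $P_{ij}U$ is uniform on a parallelogram of area $4s_is_j\theta_{ij}$. The event $\|U\|^2<4\Lambda$ confines it to a disc of area $4\pi\Lambda$. This event therefore has probability at most $\pi\Lambda/(s_is_j\theta_{ij})$. ∎
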